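# A NECESSARY AND SUFFICIENT KERNEL CONDITION FOR FIXED-WIDTH SEQUENTIAL NADARAYA–WATSON INTERVALS WITH SKEWED ERRORS

Claude

*Autonomous unpublished manuscript*

## Summary

Isogai (1986) proved that a fixed-width sequential confidence interval built on a recursive kernel regression estimator has limiting coverage $\alpha$, however rough the kernel is. We show that this does not extend to the Nadaraya–Watson estimator. We use bandwidths $n^{-r/p}$ with $p/(p+4)<r<1$, and distributions with smooth moment functions and a bounded sixth moment function. If the error distribution at the given point has nonzero skewness, the coverage tends to $\alpha$ if and only if an explicit Gaussian maximum, determined by the kernel and $r$, has mean tending to zero. For each such distribution, every number in $[0,\alpha]$ is the limiting coverage for some continuous, symmetric, compactly supported kernel. We also find the limit law at the critical roughness, and characterize the kernels for which the central limit theorem holds at all random sample sizes asymptotic to $n$.

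*Key words and phrases:* Sequential confidence intervals, Nadaraya–Watson estimator, Anscombe's condition, Gaussian maxima, counterexample.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are drawn independently from a density $f^*(u,y)$ on $R^p\times R$, and that an interval of length $2d$ is wanted for $m=\mathrm E[Y\mid X=x]$ at a fixed point $x$. For a kernel $K$ and bandwidths $h_n$ put $k_n=nh_n^p$ and

$$f_n=k_n^{-1}\sum_{i=1}^nK((x-X_i)/h_n),\qquad W_{ni}=\frac{K((x-X_i)/h_n)}{k_nf_n},$$

$$m_n=\sum_{i=1}^nW_{ni}Y_i,\qquad v_n=\sum_{i=1}^nW_{ni}(Y_i-m_n)^2 .$$

A ratio with zero denominator is read as zero. Thus $m_n$ is the estimator of Nadaraya [16] and Watson [18]. Let $B=\int K^2$, and for $0<\alpha<1$ let $D$ satisfy $\Phi(D)-\Phi(-D)=\alpha$, where $\Phi$ is the standard normal distribution function. The principle of Chow and Robbins [10] leads to

$$N=N(d)=\min\{n\ge1:\ d^2k_n\ge D^2Bv_n/f_n>0\},\qquad I_d=[m_N-d,\ m_N+d].\tag{1.1}$$

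The procedure is called asymptotically consistent if $\mathrm P\{m\in I_d\}\to\alpha$ as $d\to0$.

Isogai [15] proved asymptotic consistency for the counterpart of (1.1) in which all estimators are recursive, so that the $i$-th observation keeps the bandwidth $h_i$ forever. His kernel is a bounded density subject only to moment and decay conditions. His proof verifies the condition of Anscombe [2] by a maximal inequality for independent summands. That argument is unavailable for $m_n$, where every weight is recomputed at every step.

For non-recursive density estimators, Carroll [7] and Stute [17] gave sufficient conditions for normality at a random sample size and for the validity of fixed-width rules. Dharmasena, Zeephongsekul and de Silva [12] studied a two-stage procedure for $m_n$. The general theory of Glynn and Whitt [14] starts from a functional limit theorem, and Blanchet, Glynn and Yang [4] have recently treated scaling statistics with random limits. Results that are uniform in the bandwidth, such as those of Einmahl and Mason [13], assume polynomial covering numbers for the rescaled kernels. We know of no earlier necessary condition on the kernel, nor of an example in which the recursive procedure is consistent and (1.1) is not.

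In this paper we determine how far the results of [15] survive without recursion. We work under conditions (K), (H) and (P) of Section 2. The first two are the conditions on the kernel and bandwidths in Corollary 3.1 of [15], and the third strengthens its conditions on the distribution. Hence the recursive procedure, with the gains allowed in that corollary, is consistent in all our examples. Put

$$K_t(u)=e^{t/2}K(e^{t/p}u),\qquad \omega^2(t)=B^{-1}\int(K_t-K)^2 .$$

Let $G(t)$ be the centered stationary Gaussian process with $\mathrm E[G(t)G(t')]=B^{-1}\int K_tK_{t'}$. For $h_n=n^{-r/p}$ define

$$\Gamma_n=\mathrm E\max\{G(r\log j):\ n\le j\le n+n^{(1+r)/2}\}.$$

We prove that $\Gamma_n\to0$ implies asymptotic consistency. If the conditional third central moment at $x$ is not zero, the condition is also necessary, at every level $\alpha$.

When $\omega^2(t)\log(1/t)\to\gamma<\infty$ as $t\downarrow0$, the standardized error at the stopping time is asymptotically normal with variance one and mean

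$$\rho\sqrt\gamma\,\{1-\log(1-r)\},$$

where $\rho$ is a negative multiple of the skewness. When $\gamma=\infty$ and $\rho\ne0$, the coverage tends to zero. Every value of $\gamma$ occurs for a continuous kernel with compact support. Finally, the central limit theorem for arbitrary random sample sizes asymptotic to $n$ holds exactly when Dudley's entropy integral for $\omega$ converges. This is strictly more than (1.1) needs.

The mechanism is as follows. The rule favours indices at which $v_n/f_n$ is small, and skewness correlates this quantity with $m_n$. For a stopped sample mean the effect is familiar and of second order (see Aras and Woodroofe [3]). A rough kernel offers the rule many slightly different estimates within a short stretch of time, and the effect becomes of first order.

Section 2 contains the assumptions and auxiliary results. The theorems and examples are in Section 3.

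## 2. Preliminaries and several lemmas

The following conditions are in force throughout. Write $\psi_i(u)=\int y^if^*(u,y)\,dy$.

**(K)** $K$ is a bounded Borel probability density on $R^p$ with $\int uK(u)du=0$, $\int\|u\|^2K(u)du<\infty$, and $\|u\|^pK(u)\to0$ as $\|u\|\to\infty$.

**(H)** $h_n=n^{-r/p}$ with $p/(p+4)<r<1$.

**(P)** The functions $\psi_0,\dots,\psi_4$ and their partial derivatives up to order two are bounded and continuous, $\psi_6$ is bounded, and $\mathrm EY^4<\infty$. Moreover $f=\psi_0(x)>0$ and $v=\mathrm{Var}(Y\mid X=x)>0$.

By (H), $k_n=n^{1-r}$ and $k_n^{1/2}h_n^2\to0$. The letters $C,c,C_1,\dots$ stand for positive constants. With $\mu_i=\mathrm E[(Y-m)^i\mid X=x]$, set

$$\sigma^2=Bv/f,\qquad \kappa=\mu_4/v^2,\qquad \rho=-\mu_3/(v\mu_4)^{1/2}.$$

Let $e=(Y-m)/\sqrt v$ and $e_i=(Y_i-m)/\sqrt v$. For polynomials $\pi,\pi'$ of degree at most two, put $\langle\pi,\pi'\rangle=\mathrm E[\pi(e)\pi'(e)\mid X=x]$ and

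$$T_j(\pi)=(Bfk_j)^{-1/2}\sum_{i=1}^j\Big\{K((x-X_i)/h_j)\pi(e_i)-\mathrm E[K((x-X)/h_j)\pi(e)]\Big\}.$$

We write

$$U_j=T_j(e),\qquad V_j=T_j\big((2-e^2)/\sqrt\kappa\big).$$

These two polynomials have norm one and inner product $\rho$. The first has conditional mean zero and the second does not, so $|\rho|<1$. Let $(Z,\xi)$ be a normal pair with zero means, unit variances and correlation $\rho$.

Put $G_j=G(r\log j)$, $J_n=\{j:n/2\le j\le2n\}$, and

$$\Gamma_n(\lambda)=\mathrm E\max\{G_j:\ n\le j\le n+\lambda n^{(1+r)/2}\}\qquad(\lambda>0).$$

Note that $\mathrm E(G(t)-G(t'))^2=\omega^2(t-t')$. Since dilation is continuous in $L^2$, $\omega(t)\to0$ as $t\to0$.

We first collect some classical facts.

**LEMMA 2.1** (see [1], [5]).

(i) *Let $(\zeta_1,\dots,\zeta_k)$ be centered Gaussian with variances at most $s^2$. Then $\mathrm E\max\zeta_j\le s(2\log k)^{1/2}$. For real $b_j$, the variable $M=\max(b_j+\zeta_j)$ satisfies $\mathrm P\{|M-\mathrm EM|>t\}\le2\exp(-t^2/2s^2)$ for all $t>0$.*

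(ii) (Sudakov–Fernique) *If $\zeta,\zeta'$ are centered Gaussian vectors and $\mathrm E(\zeta_j-\zeta_l)^2\le\mathrm E(\zeta'_j-\zeta'_l)^2$ for all $j,l$, then $\mathrm E\max\zeta_j\le\mathrm E\max\zeta'_j$.*

(iii) (Dudley–Fernique) *Let $\zeta(t)$ be a separable, centered, stationary Gaussian process that is continuous in $L^2$. Let $\mathcal N(\varepsilon)$ be the covering number of $[0,1]$ for the distance $\|\zeta(t)-\zeta(t')\|_2$. If $\int_0^1(\log\mathcal N(\varepsilon))^{1/2}d\varepsilon<\infty$, then $\mathrm E\sup_{|t|\le\delta}|\zeta(t)-\zeta(0)|\to0$ as $\delta\to0$. Otherwise $\mathrm E\sup_{0\le t\le\delta}\zeta(t)=\infty$ for every $\delta>0$.*

The next lemma replaces a functional limit theorem, which need not hold here. Its second part uses the smooth-maximum method of Chatterjee [8] and of Chernozhukov, Chetverikov and Kato [9].

**LEMMA 2.2.** (i) *We have $(U_n,V_n)\to(Z,\xi)$ in law. Uniformly for $j\le l$ in $J_n$,*

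$$\mathrm{Cov}(T_j(\pi),T_l(\pi'))=(j/l)^{1/2}\langle\pi,\pi'\rangle\,\mathrm E[G_jG_l]+O(h_n).\tag{2.1}$$

(ii) *Fix $\pi$. Let $S$ be a vector of $O(n)$ coordinates, each of the form $\pm T_j(\pi)$ or $\pm(T_j(\pi)-T_n(\pi))$ with $j\in J_n$. Let $S^*$ be a centered Gaussian vector whose covariances differ from those of $S$ by $O(n^{-c})$ uniformly. If $\chi$ has bounded continuous derivatives of orders one to three, then, uniformly in the real numbers $b_j$,*

$$\mathrm E\chi\big(\max_j(b_j+S_j)\big)-\mathrm E\chi\big(\max_j(b_j+S_j^*)\big)\to0 .$$

PROOF. Let $\psi(u)=\psi_0(u)\mathrm E[\pi(e)\pi'(e)\mid X=u]$. This function is a linear combination of $\psi_0,\dots,\psi_4$, hence Lipschitz. The covariance in (2.1) equals

$$\frac{(j/l)^{1/2}}{Bf(h_jh_l)^{p/2}}\Big\{\int K(u/h_j)K(u/h_l)\psi(x-u)\,du+O(h_n^{2p})\Big\}.$$

Replacing $\psi(x-u)$ by $\psi(x)$ changes the integral by $O(h_n^{p+1})$. This gives (2.1).

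Write $S=\sum_{i\le2n}\zeta_i$, where $\zeta_i$ is the centered contribution of the $i$-th observation. For $j\in J_n$ we have $K(u/h_j)\le C\min\{1,\|u/h_n\|^{-p}\}$. The cube of this bound has integral $O(h_n^p)$. As $\psi_0$ and $\psi_6$ are bounded,

$$\sum_i\mathrm E\|\zeta_i\|_\infty^3\le Cnh_n^pk_n^{-3/2}=Ck_n^{-1/2}.$$

In particular Lyapunov's condition holds for $(U_n,V_n)$, which completes (i).

Let $\zeta_i^*$ be independent centered Gaussian vectors with the covariances of the $\zeta_i$. Their coordinates have variances $O(1/n)$, so $\sum\mathrm E\|\zeta_i^*\|_\infty^3=O(n^{-1/2}\log^{3/2}n)$ by Lemma 2.1(i). Put $\beta=\log^2n$ and

$$F(w)=\beta^{-1}\log\sum_j\exp\{\beta(b_j+w_j)\}.$$

Then $F(w)=\max(b_j+w_j)+O(1/\log n)$. By direct differentiation, the absolute values of the partial derivatives of $\chi\circ F$ sum to $O(\beta)$ at order two and to $O(\beta^2)$ at order three.

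Replace the $\zeta_i$ by the $\zeta_i^*$ one at a time. By Taylor's formula this changes the expectation of $\chi\circ F$ by at most

$$C\beta^2\sum_i\mathrm E\big(\|\zeta_i\|_\infty^3+\|\zeta_i^*\|_\infty^3\big)\to0 .$$

Finally take $S^*$ independent of the $\zeta_i^*$, and differentiate the expectation along $\sqrt t\sum\zeta_i^*+\sqrt{1-t}\,S^*$. Gaussian integration by parts bounds the derivative by $O(\beta n^{-c})$. This proves (ii). ∎

Define

$$s_j=2\Big(\frac{fk_j}{B\kappa}\Big)^{1/2},\qquad R_j=\frac{v_j/f_j}{v/f},\qquad Q_j=\frac{s_j}{R_j^{1/2}},$$

with $Q_j=0$ when $R_j=0$. Observe that $s_{j+1}-s_j\to0$.

**LEMMA 2.3.** (i) *Uniformly in $j\in J_n$, the variables $U_j$ and $V_j$ are $O_P(\sqrt{\log n})$, and*

$$Q_j=s_j+V_j+o_P(1),\qquad k_j^{1/2}(m_j-m)/\sigma=U_j+o_P(1).$$

(ii) *With probability one, $\limsup_j Q_j/s_j\le1$.*

PROOF. Apply Lemma 2.2(ii) with $\chi(w)=w$ and with $S^*$ having exactly the covariances of $S$. Together with Lemma 2.1(i), this gives $\mathrm E\max_{J_n}|T_j(\pi)|=O(\sqrt{\log n})$. For $q=0,1,2$ let

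$$a_q=(fk_j)^{-1}\sum_{i\le j}K((x-X_i)/h_j)e_i^q.$$

By (K) and (P),

$$a_q=\mathrm E[e^q\mid X=x]+(B/fk_j)^{1/2}T_j(e^q)+O(h_n^2).$$

We have $m_j-m=\sqrt v\,a_1/a_0$ and $R_j=a_2/a_0^2-a_1^2/a_0^3$. Expanding about $(a_0,a_1,a_2)=(1,0,1)$ yields, uniformly on $J_n$,

$$m_j-m=\sigma k_j^{-1/2}U_j+O_P(\epsilon_n),\qquad R_j=1-2V_j/s_j+O_P(\epsilon_n),$$

where $\epsilon_n=h_n^2+k_n^{-1}\log n=o(k_n^{-1/2})$. This proves (i).

For (ii), note that $v_j=\frac12\sum_{i,i'}W_{ji}W_{ji'}(Y_i-Y_{i'})^2$. Hence $v_j$ does not increase when each $Y_i$ is replaced by its projection $\tilde Y_i$ on $[-M,M]$. By Bernstein's inequality and the Borel–Cantelli lemma, $k_j^{-1}\sum_{i\le j}K((x-X_i)/h_j)\tilde Y_i^q$ differs from its mean by $o(1)$ almost surely, for $q=0,1,2$. This mean is $\psi_q(x)+O(h_j^2)+O(1/M)$. Letting $M\to\infty$, we get $f_j\to f$ and $\liminf v_j\ge v$ almost surely. ∎

The effect of stopping will be described by a deterministic function. Put

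$$A_l=\mathrm E\max_{1\le j\le l}(s_j+G_j),\qquad l(z)=\min\{l\ge1:A_l\ge z\},\qquad \Delta(z)=(z-s_{l(z)})^+ .$$

The function $z-\Delta(z)=\min(z,s_{l(z)})$ is nondecreasing on $R$.

**LEMMA 2.4.** *As $z\to\infty$,*

$$A_{l(z)}=z+o(1),\qquad \Delta(z)=z-s_{l(z)}+o(1)=O(\sqrt{\log z}).\tag{2.2}$$

*Moreover*

$$\limsup_{z\to\infty}\Delta(z)=\limsup_{n\to\infty}\Gamma_n,\qquad \liminf_{z\to\infty}\Delta(z)\ge\inf_{\lambda>0}\liminf_{n\to\infty}\Gamma_n(\lambda).\tag{2.3}$$

PROOF. We have $s_l\le A_l\le s_l+(2\log l)^{1/2}$ and

$$0\le A_{l+1}-A_l\le s_{l+1}-s_l+\mathrm E|G_{l+1}-G_l|\to0 .$$

This gives (2.2). Thus $\Delta(z)=A_{l(z)}-s_{l(z)}+o(1)$, and also $\Delta(A_l)\ge A_l-s_l$. So it is enough to prove (2.3) with $A_l-s_l$ in place of $\Delta(z)$.

Let $\Gamma^*=\limsup\Gamma_n$. For any $\lambda,\lambda'>0$, the index window defining $\Gamma_n(\lambda)$ is covered by a bounded number of windows with parameter $\lambda'$ that start inside it. The maximum of $G_j-G_n$ over each of them has variance tending to zero, by Lemma 2.1(i). Therefore the expected maximum over their union exceeds the largest of their expected maxima by $o(1)$. It follows that $\limsup\Gamma_n(\lambda)=\Gamma^*$ for every $\lambda$.

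Let $0<\lambda\le1$. If $\lambda n^{(1+r)/2}\le l-n\le2\lambda n^{(1+r)/2}$, then $s_l-s_n\le C\lambda$, so

$$A_l-s_l\ge\Gamma_n(\lambda)-C\lambda .$$

Every large $n$ has such an $l$, and every large $l$ has such an $n$. Letting $\lambda\to0$ gives the second assertion of (2.3) and the inequality "$\ge$" in the first.

For the reverse inequality assume $\Gamma^*<\infty$. Let $M_i$ be the maximum of $G_j$ over $\{j:i\le s_l-s_j<i+1\}$, $i\ge0$, omitting empty blocks. All these blocks lie in windows with one common parameter $\lambda$, so $\mathrm EM_i\le C$ for all $i$ and $l$. For fixed $k\ge1$,

$$\max_{j\le l}(s_j-s_l+G_j)\le\max_{i<k}M_i+\sum_{i\ge k}(M_i-G_l-i)^+ .$$

The first term has mean at most $\Gamma^*+o(1)$ as $l\to\infty$. By Lemma 2.1(i), the mean of the sum tends to zero as $k\to\infty$, uniformly in $l$. ∎

We now evaluate $\Gamma_n$ at the critical modulus. The proof compares $G$ with Derrida's generalized random energy model [11]. The variational formula for the maximum of that model is known (see [6]), and we include its short derivation.

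**LEMMA 2.5.** *If $\omega^2(t)\log(1/t)\to\gamma\in[0,\infty]$ as $t\downarrow0$, then for every $\lambda>0$*

$$\Gamma_n(\lambda)\to\sqrt\gamma\,\{1-\log(1-r)\}.$$

PROOF. Put $L=\log n$. Fix a partition $(1-r)/2=\tau_0<\tau_1<\dots<\tau_M=1$ with $\tau_q=1/2$ for some $q$. Define positive numbers $a_i$ by

$$a_i^2=\tau_{i-1}^{-1}-\tau_i^{-1}\quad(i<M),\qquad a_M^2=\tau_{M-1}^{-1}.$$

Consider a rooted tree with $M$ generations, in which each vertex of generation $i-1$ has $n_i=n^{\tau_i-\tau_{i-1}+o(1)}$ children. Attach independent standard normal variables to the edges. A leaf whose path carries $g_1,\dots,g_M$ receives the value $(2L)^{-1/2}\sum a_ig_i$. If two paths first differ in generation $i$, the difference of their values has variance $1/(\tau_{i-1}L)$.

*Step 1.* We show that the expected maximum over the leaves tends to

$$\Lambda=\max\Big\{\sum_{i=1}^Ma_iw_i:\ w_1^2+\dots+w_i^2\le\tau_i-\tau_0\ \text{ for all }i\Big\}.$$

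Let $0<\eta<1$. By a union bound and the chi-square tail, with probability tending to one every path satisfies $g_1^2+\dots+g_i^2\le2L(1+\eta)(\tau_i-\tau_0)$ for every $i$. The maximum is then at most $(1+\eta)^{1/2}\Lambda$.

Conversely let $w\ge0$ be feasible. Call a vertex of generation $i$ good if $g_k\ge(1-\eta)w_k\sqrt{2L}$ for all $k\le i$ on its path. The expected number $E_i$ of good vertices of generation $i$ tends to infinity. Classify pairs of leaves by their last common vertex. This shows that the number of good leaves has variance at most $E_M^2\sum_{i=1}^ME_i^{-1}=o(E_M^2)$. So a good leaf exists with probability tending to one.

The maximum therefore tends to $\Lambda$ in probability. Its mean has the same limit by Lemma 2.1(i).

*Step 2.* We compute $\Lambda$. Put $w_i=(\tau_i-\tau_{i-1})^{1/2}$ for $i\le q$ and $w_i=a_i/2$ for $i>q$. The constraints hold with equality for $i\le q$ and for $i=M$. For $q<i<M$ they read $(2-1/\tau_i)/4\le\tau_i-1/2$, which is true.

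The ratios $\theta_i=a_i/w_i$ equal $(\tau_i\tau_{i-1})^{-1/2}$ for $i\le q$ and equal $2$ afterwards. Thus they are nonincreasing, and they drop only at tight constraints. For any feasible $w'$, summation by parts gives $\sum\theta_iw_i'^2\le\sum\theta_iw_i^2$. Hence

$$\sum a_iw_i'\le\tfrac12\sum\theta_i(w_i^2+w_i'^2)\le\sum a_iw_i .$$

Consequently

$$\Lambda=1+\sum_{i\le q}\frac{\tau_i-\tau_{i-1}}{(\tau_i\tau_{i-1})^{1/2}},$$

which tends to $1-\log(1-r)$ as the mesh of the partition tends to zero.

*Step 3.* Suppose $\gamma<\infty$. Uniformly for $j\ne j'$ in the window $[n,\ n+\lambda n^{1-\tau_0}]$,

$$\mathrm E(G_j-G_{j'})^2=\frac{\gamma+o(1)}{\log(n/|j-j'|)}.\tag{2.4}$$

For the upper bound take $n_i=\lceil(1+\lambda)n^{\tau_i-\tau_{i-1}}\rceil$, and label the leaves $n,n+1,\dots$ in lexicographic order. The labels cover the window. Paths that first differ in generation $i$ have labels within $Cn^{1-\tau_{i-1}}$ of each other. By (2.4) and Lemma 2.1(ii),

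$$\limsup\Gamma_n(\lambda)\le\sqrt\gamma\,\Lambda.$$

For the lower bound take $n_i=\lfloor\frac13\min(\lambda,1)n^{\tau_i-\tau_{i-1}}\rfloor$. Give the leaf $(j_1,\dots,j_M)$, $0\le j_i<n_i$, the label $n+\sum j_i\lceil n^{1-\tau_i}\rceil$. For large $n$ all labels lie in the window, and paths that first differ in generation $i$ have labels at least $n^{1-\tau_i}/2$ apart. Therefore

$$\liminf\Gamma_n(\lambda)\ge\big(\gamma\min_i\tau_{i-1}/\tau_i\big)^{1/2}\Lambda .$$

Now let the mesh tend to zero. If $\gamma=\infty$, the lower bound holds with any finite number in place of $\gamma$. ∎

The last lemma of this section supplies the examples.

**LEMMA 2.6.** *Let $K^\circ$ be an even Lipschitz probability density with compact support, and let $0<\eta\le1/2$. Let $\lambda_i$ be positive and increasing, with $\lambda_{i+1}/\lambda_i\ge\exp(i)$ for large $i$. Put*

$$\tilde K(u)=K^\circ(u)\Big\{1+\eta\sum_{i\ge1}i^{-2}\cos(\lambda_iu_1)\Big\},\qquad K=\tilde K\Big/\int\tilde K,$$

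*where $u_1$ is the first coordinate of $u$. Then $K$ is even and continuous and satisfies* (K). *With $k(t)=\min\{i:\lambda_i\ge1/t\}$,*

$$\omega^2(t)\sim c_*\,k(t)^{-3}\quad\text{as }t\downarrow0,\qquad c_*=\frac{\eta^2\|K^\circ\|_2^2}{3\|\tilde K\|_2^2}.$$

PROOF. The first assertions are clear, since $\eta\sum i^{-2}<1$. Write $k=k(t)$ and $F^i(u)=K^\circ(u)\cos(\lambda_iu_1)$. A subscript $t$ denotes the dilation used to define $K_t$, which preserves the $L^2$ norm.

Since $\|F^i_t-F^i\|_2\le C\lambda_it$, the terms with $i\le k-2$ and the term $K^\circ$ together contribute $O(\exp(-k))$ to $\|\tilde K_t-\tilde K\|_2$. The terms $i=k-1,k$ contribute $O(k^{-2})$.

Let $F=\sum_{i>k}i^{-2}F^i$. The functions $K^\circ_tK^\circ$, $0\le t\le1$, are uniformly Lipschitz and vanish outside a fixed compact set. Integration by parts gives

$$\Big|\int K^\circ_t(u)K^\circ(u)\cos(au_1)\,du\Big|\le C/|a| .$$

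Expand the products of cosines in $\int F_tF$ and $\int F^2$. Apart from the zero frequencies on the diagonal of $\int F^2$, every frequency has modulus at least $t\lambda_{k+1}/p\ge\exp(k)/p$ when $t$ is small. Hence

$$\|F_t-F\|_2^2=\|K^\circ\|_2^2\sum_{i>k}i^{-4}+O(\exp(-k))\sim\|K^\circ\|_2^2/(3k^3).$$

This part dominates the others, and the lemma follows. ∎

## 3. Main results

We turn to the rule (1.1). Put

$$z=z(d)=2D(v/\kappa)^{1/2}/d .$$

Then $N$ is the first index $j$ with $Q_j\ge z$. Let $n=n(d)$ be the first index with $s_n\ge z$, or equivalently with $d^2k_n\ge D^2\sigma^2$. Set

$$\mathcal W=\{j:\ |s_j-z|\le\log z\}.$$

Since $n$ is of order $z^{2/(1-r)}$, we have $j/n=1+O(n^{-c})$ uniformly on $\mathcal W$.

**LEMMA 3.1.** *The time $N(d)$ is finite with probability one. As $d\to0$, we have $\mathrm P\{N\in\mathcal W\}\to1$, so that $N(d)/n(d)\to1$ in probability. Moreover, both $k_N^{1/2}(m_N-m)/\sigma$ and $D(m_N-m)/d$ equal $U_N+o_P(1)$.*

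PROOF. By Lemma 2.3(i), $Q_j\to\infty$ in probability, so $\sup_jQ_j=\infty$ almost surely. By Lemma 2.3(ii),

$$\limsup_{d\to0}\ z^{-1}\max_{j<n/2}Q_j\le2^{-(1-r)/2}<1\quad\text{almost surely}.$$

On $J_n$ we have $Q_j=s_j+O_P(\sqrt{\log z})$ uniformly. Thus, with probability tending to one, the rule does not stop before $\mathcal W$ and has stopped by its last index. The final assertion follows from Lemma 2.3(i) and the identity $D/d=(z/s_j)k_j^{1/2}/\sigma$, because $z/s_j=1+O(z^{-1}\log z)$ on $\mathcal W$. ∎

So the analogue of hypothesis (3.15) of [15] holds for every kernel, as does the central limit theorem at nonrandom times. The next lemma describes what happens at the stopping time.

**LEMMA 3.2.** *Let $d\to0$ along a sequence such that $\Delta(z+t)\to\Delta_\infty(t)\in[0,\infty]$ for every real $t$. Suppose that $\rho\ne0$ or that $\Delta_\infty$ is finite. Then, along this sequence,*

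$$U_N\to Z+\rho\,\Delta_\infty(-\xi)\qquad\text{in law on }[-\infty,\infty].$$

PROOF. Put $V_j^\perp=(U_j-\rho V_j)/(1-\rho^2)^{1/2}$, and

$$V_j'=V_j-V_n,\qquad V_j''=V_j^\perp-V_n^\perp .$$

We first show that, for fixed real $t$ and $\theta$,

$$\max_{j\in\mathcal W,\ j\le l(z+t)}\big(s_j+V_j'\cos\theta+V_j''\sin\theta\big)=z+t+o_P(1).\tag{3.1}$$

Write $l=l(z+t)$. By (2.2), $s_l=z+O(\sqrt{\log z})$, so $l\in\mathcal W$ eventually. Deleting the indices that precede $\mathcal W$ from the maximum defining $A_l$ changes its mean by at most

$$\mathrm E\Big(2\max_{j\le2n}|G_j|-\tfrac12\log z\Big)^+\to0 .$$

Hence the maximum of $s_j+G_j-G_n$ over the index set in (3.1) has mean $z+t+o(1)$. Its variance tends to zero by Lemma 2.1(i), because $\max_{\mathcal W}\mathrm E(G_j-G_n)^2\to0$.

Now $V_j\cos\theta+V_j^\perp\sin\theta=T_j(\pi)$ for a polynomial with $\langle\pi,\pi\rangle=1$. By (2.1), the covariances of the variables $T_j(\pi)-T_n(\pi)$, $j\in\mathcal W$, differ from those of $G_j-G_n$ by $O(n^{-c})$. Lemma 2.2(ii), with $b_j=s_j-z-t$ and $\chi(w)=w^2/(1+w^2)$, gives (3.1).

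Fix $0<\varepsilon<1$. Consider the event on which all of the following hold:

- $N\in\mathcal W$ and $|V_n|\le1/\varepsilon$;
- $|Q_j-s_j-V_j|<\varepsilon/2$ for all $j\in\mathcal W$;
- the error in (3.1) is less than $\varepsilon/2$ in modulus for $\theta\in\{0,\pm\sqrt\varepsilon\}$ and all multiples $t$ of $\varepsilon$ with $|t|\le1/\varepsilon+3$.

Its probability tends to $\mathrm P\{|\xi|\le1/\varepsilon\}$. On this event let $t$ be the multiple of $\varepsilon$ with $t\le-V_n<t+\varepsilon$.

By (3.1) with $\theta=0$, every $j\in\mathcal W$ with $j\le l(z+t-\varepsilon)$ has $Q_j<z+t+V_n\le z$. Likewise some $j\le l(z+t+2\varepsilon)$ has $Q_j>z+t+\varepsilon+V_n>z$. Thus

$$l(z+t-\varepsilon)<N\le l(z+t+2\varepsilon).\tag{3.2}$$

From $Q_N\ge z$, and from (3.1) and (3.2), we get

$$s_N+V_N'>z+t-\tfrac12\varepsilon,\qquad s_N+V_N'\cos\theta+V_N''\sin\theta<z+t+\tfrac52\varepsilon\tag{3.3}$$

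for each of the three values of $\theta$.

Take $\theta=0$. Then (2.2), (3.2) and (3.3) give

$$\Delta(z+t+2\varepsilon)-4\varepsilon+o(1)\le V_N'\le\Delta(z+t-\varepsilon)+4\varepsilon+o(1).$$

The function $t-\Delta_\infty(t)$ is monotone, so $\Delta_\infty:R\to[0,\infty]$ is almost surely continuous at $-\xi$. Letting first $d\to0$ and then $\varepsilon\to0$, we obtain

$$(U_n,V_N')\to(Z,\Delta_\infty(-\xi))\quad\text{in law}.\tag{3.4}$$

Take next $\theta=\pm\sqrt\varepsilon$, and subtract the inequalities (3.3). This gives

$$|V_N''|\sin\sqrt\varepsilon\le(1-\cos\sqrt\varepsilon)V_N'+3\varepsilon,$$

so $|V_N''|\le C\sqrt\varepsilon\,(1+|V_N'|)$. As $\varepsilon$ is arbitrary,

$$U_N=U_n+\rho V_N'+(1-\rho^2)^{1/2}V_N''=U_n+\rho V_N'+o_P(1)(1+|V_N'|).$$

Under either hypothesis of the lemma, the conclusion now follows from (3.4). ∎

This yields a formula for the coverage that needs no regularity of the kernel.

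**THEOREM 3.1.** *Assume* (K), (H) *and* (P). *Suppose that $\mu_3\ne0$ or that $\sup_n\Gamma_n<\infty$. Then, as $d\to0$,*

$$\mathrm P\{m\in I_d\}=\Pi(z(d))+o(1),\qquad\text{where}\quad\Pi(z)=\mathrm P\{|Z+\rho\Delta(z-\xi)|\le D\}.$$

PROOF. The functions $t\mapsto t-\Delta(z+t)$ are nondecreasing. By Helly's selection theorem, every sequence $d\to0$ has a subsequence along which $\Delta(z+\cdot)$ converges pointwise in $[0,\infty]$. If $\Gamma_n$ is bounded, the limit is finite by (2.3). So Lemma 3.2 applies.

Since $|\rho|<1$, the law of $Z$ given $\xi$ is continuous, and the limit in Lemma 3.2 has no atoms at $\pm D$. By Lemma 3.1, the coverage converges along the subsequence to $\mathrm P\{|Z+\rho\Delta_\infty(-\xi)|\le D\}$. By dominated convergence, $\Pi(z)$ has the same limit. ∎

We can now prove the main theorem. The function $\Delta$ may oscillate, so the proof averages the coverage over $d$. The device resembles the averaging over the parameter in Woodroofe [19].

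**THEOREM 3.2.** *Assume* (K), (H) *and* (P), *and let $0<\alpha<1$.*

(i) *If $\Gamma_n\to0$, then $\mathrm P\{m\in I_d\}\to\alpha$ as $d\to0$.*

(ii) *If $\Gamma_n\not\to0$ and $\mu_3\ne0$, then $\liminf_{d\to0}\mathrm P\{m\in I_d\}<\alpha$.*

PROOF. In case (i), $\Delta(z)\to0$ by (2.3), and Theorem 3.1 gives the result.

For (ii), let $\varphi$ be the standard normal density and put $H(u)=\mathrm P\{|Z|\le D\mid\xi=u\}$. This function is bounded and Lipschitz, and

$$\Pi(z)-\alpha=\int\varphi(u)\{H(u+\Delta(z-u))-H(u)\}\,du .$$

The function $a\mapsto\mathrm P\{|Z+\rho a|\le D\}$ is even and strictly decreasing on $[0,\infty)$, and its second derivative at $0$ is negative. Therefore, with $\delta(z)=\min(\Delta(z),1)$,

$$\int\varphi(u)\{H(u+\Delta(z))-H(u)\}\,du=\mathrm P\{|Z+\rho\Delta(z)|\le D\}-\alpha\le-C_1\delta^2(z).$$

For $0<\eta\le1$ and real $z_0$ let $w(z)=\exp(-\eta|z-z_0|)$. Then $\int w=2/\eta$, and

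$$|w(z+u)-w(z)|\le\eta|u|\exp(|u|)\,w(z),\qquad|H(u+\Delta(z))-H(u)|\le C\delta(z).$$

By Fubini's theorem,

$$\begin{aligned}\int w(z)\{\Pi(z)-\alpha\}dz&=\iint w(z+u)\varphi(u)\{H(u+\Delta(z))-H(u)\}\,du\,dz\\&\le\int w(z)\{-C_1\delta^2(z)+C_2\eta\,\delta(z)\}\,dz\\&\le-\frac{C_1}2\int w(z)\delta^2(z)\,dz+\frac{C_2^2}{C_1}\,\eta .\end{aligned}\tag{3.5}$$

The constants do not depend on $\eta$ or $z_0$.

By (2.3) there are $\varepsilon\in(0,1)$ and arbitrarily large $z_0$ with $\Delta(z_0)\ge2\varepsilon$. As $z-\Delta(z)$ is nondecreasing, $\Delta\ge\varepsilon$ on $[z_0-\varepsilon,z_0]$. Hence $\int w\delta^2\ge\varepsilon^3/3$. Fix $\eta$ so small that the last line of (3.5) is at most $-C_1\varepsilon^3/12$ for all these $z_0$.

If $\liminf_{z\to\infty}\Pi(z)\ge\alpha$ held, the left side of (3.5) would have a nonnegative lower limit as $z_0\to\infty$. This is a contradiction, and Theorem 3.1 completes the proof. ∎

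When $\omega^2(t)\log(1/t)$ has a limit, the loss of coverage can be computed.

**THEOREM 3.3.** *Assume* (K), (H) *and* (P), *and let $\omega^2(t)\log(1/t)\to\gamma$ as $t\downarrow0$. If $\gamma<\infty$, put*

$$b=-\frac{\mu_3}{(v\mu_4)^{1/2}}\,\sqrt\gamma\,\{1-\log(1-r)\}.$$

*Then, as $d\to0$, the variable $(Nh_N^p)^{1/2}(m_N-m)/\sigma$ converges in law to the normal distribution with mean $b$ and variance one, and*

$$\mathrm P\{m\in I_d\}\to\Phi(D-b)-\Phi(-D-b).$$

*If $\gamma=\infty$ and $\mu_3\ne0$, then $\mathrm P\{m\in I_d\}\to0$.*

PROOF. By Lemmas 2.4 and 2.5, $\Delta(z)\to\sqrt\gamma\{1-\log(1-r)\}$. Apply Lemmas 3.1 and 3.2 with this constant as $\Delta_\infty$. ∎

*Remark 3.1.* The usual kernels have $\gamma=0$. If $K$ is nonincreasing along rays from the origin, then $\int|K(e^{t/p}u)-K(u)|\,du=1-e^{-t}$ for $t>0$, so $\omega^2(t)=O(t)$. If $K$ is Hölder continuous with compact support, then $\omega(t)=O(t^c)$.

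The following corollary applies, for instance, when $X$ is standard normal and $Y$ is an independent standard exponential variable. In that case $\rho=-2/3$.

**COROLLARY 3.1.** *Fix $\alpha$, bandwidths satisfying* (H), *and a distribution satisfying* (P) *with $\mu_3\ne0$. Let $\mathcal K$ be the complete metric space of even continuous probability densities vanishing outside the unit ball, with the uniform distance.*

(i) *For each $\alpha'\in[0,\alpha]$, the kernels for which $\mathrm P\{m\in I_d\}\to\alpha'$ are dense in $\mathcal K$.*

(ii) *The kernels for which $\liminf_{d\to0}\mathrm P\{m\in I_d\}=0$ contain a dense $G_\delta$ subset of $\mathcal K$.*

PROOF. Lipschitz kernels $K^\circ$ are dense in $\mathcal K$, and they have $\gamma=0$. The kernels of Lemma 2.6 are within $O(\eta)$ of $K^\circ$, whatever the frequencies.

The choice $\lambda_i=\exp(i^4)$ gives $\gamma=\infty$. The choice $\lambda_i=\exp(\beta i^3)$ with $\beta>0$ gives $\gamma=\beta c_*$. For fixed $\eta$, the number $c_*$ is continuous in $\beta$ and lies between two positive constants. So every $\gamma\in(0,\infty)$ occurs, and (i) follows from Theorem 3.3.

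For (ii), note that each $s_l$ and each $A_l$ is a continuous function of $K\in\mathcal K$. Thus, at a given kernel, $\Delta(z)$ is continuous in $K$ for all $z$ outside the countable set $\{A_1,A_2,\dots\}$. By dominated convergence, $\Pi(z)$ is continuous in $K$ for every $z$. The sets

$$\{K\in\mathcal K:\ \Pi(z)<1/k\ \text{ for some }z>k\},\qquad k=1,2,\dots,$$

are therefore open. They contain the kernels with $\gamma=\infty$, so they are dense. Baire's theorem and Theorem 3.1 give (ii). ∎

Lemma 2.5 of [15], which is the Anscombe step of that paper, allows any random sample size asymptotic to a nonrandom one. We finish by finding the kernels for which $m_n$ has the corresponding property. No skewness is needed here. Let $\mathcal N_\omega(\varepsilon)$ be the covering number of $[0,1]$ for the distance $\omega(t-t')$.

**THEOREM 3.4.** *Assume* (K), (H) *and* (P). *If*

$$\int_0^1\{\log\mathcal N_\omega(\varepsilon)\}^{1/2}d\varepsilon<\infty,\tag{3.6}$$

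*then $k_{N_n}^{1/2}(m_{N_n}-m)/\sigma$ is asymptotically standard normal for every sequence of random indices with $N_n/n\to1$ in probability. If* (3.6) *fails, there are stopping times $N_n$ with $N_n/n\to1$ surely for which this quantity tends to $+\infty$ in probability.*

PROOF. Let $G^*$ be a centered stationary Gaussian process with covariance function $\exp(-|t|/2r)\{1-\omega^2(t)/2\}$. By (2.1), the covariances of $U_j$, $j\in J_n$, differ from those of $G^*(r\log(j/n))$ by $O(h_n)$.

For $|t|\le1$, $\mathrm E(G^*(t)-G^*(0))^2$ lies between constant multiples of $\omega^2(t)+|t|$. So the covering numbers of $G^*$ lie between $\mathcal N_\omega(C\varepsilon)$ and $C\varepsilon^{-2}\mathcal N_\omega(c\varepsilon)$. Its entropy integral is therefore finite exactly when (3.6) holds.

If (3.6) holds, Lemma 2.1(iii) and Lemma 2.2(ii) with $\chi(w)=w$ give

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathrm E\max_{|j-n|\le\delta n}|U_j-U_n|=0 .$$

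Hence $U_{N_n}-U_n\to0$ in probability. Lemmas 2.2(i) and 2.3(i) give the first assertion.

Suppose that (3.6) fails, and fix $0<\delta<1$. The points $r\log(j/n)$, $n\le j\le(1+\delta)n$, become dense in $[0,r\log(1+\delta)]$. By Lemma 2.1(iii) and continuity in $L^2$, the maximum of $G^*$ over these points has mean tending to infinity. By Lemma 2.1(i) it tends to infinity in probability.

Apply Lemma 2.2(ii) to smooth functions $\chi$ equal to one on $(-\infty,M]$ and to zero on $[M+1,\infty)$. Together with Lemma 2.3(i), this shows that

$$\max_{n\le j\le(1+\delta)n}k_j^{1/2}(m_j-m)/\sigma\to\infty\quad\text{in probability}.$$

We may therefore choose $\delta_n\to0$ and $M_n\to\infty$ so that this maximum, taken with $\delta=\delta_n$, exceeds $M_n$ with probability tending to one. Let $N_n$ be the first index in $[n,(1+\delta_n)n]$ at which $M_n$ is exceeded, or the last index of that range if there is none. ∎

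**COROLLARY 3.2.** *There is a kernel in $\mathcal K$ that violates* (3.6) *and for which* (1.1) *is asymptotically consistent whenever* (H) *and* (P) *hold.*

PROOF. Take $\lambda_i=\exp\{i^3/\log(i+1)\}$ in Lemma 2.6. Then $\omega^2(t)$ has the exact order $\{\log(1/t)\log\log(1/t)\}^{-1}$. So $\gamma=0$, and Theorem 3.3 gives consistency.

On the other hand, there is a fixed $t_0>0$ such that, for small $\varepsilon$, we have $\omega>2\varepsilon$ on $[t_\varepsilon,t_0]$, where $\log(1/t_\varepsilon)=c\,\varepsilon^{-2}/\log(1/\varepsilon)$. Hence $\mathcal N_\omega(\varepsilon)\ge t_0/t_\varepsilon$, and the integral in (3.6) diverges. ∎

*Remark 3.2.* If $\mu_3=0$ and $\Gamma_n$ is bounded, Theorem 3.1 gives asymptotic consistency. So the skewness assumption in Theorem 3.2(ii) cannot be dropped. We have not determined the coverage when $\mu_3=0$ and $\Gamma_n$ is unbounded.
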